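\documentclass[english]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\calF}{\mathcal{F}_{\mu,L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\fH}{f_{\mathrm{H}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Universal Worst-Case Function for Gradient Descent\\ and the Exact Rate under Combined Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
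\maketitle

\begin{abstract}
Kim determined the worst-case value of $f(x_N)-f_*$ for gradient descent with a constant stepsize on smooth strongly convex functions, given a bound on $\|x_0-x_*\|$. We determine this value in closed form when $f(x_0)-f_*$ is bounded as well, and we allow $f$ to be nonconvex. The formula comes from a more general theorem, which holds for every nondecreasing sequence of stepsizes in $(0,2/L]$. Consider a linear inequality that bounds the final function gap and squared gradient norm by the initial squared distance, function gap, and squared gradient norm. We prove that it is valid for all $\mu$-strongly convex and $L$-smooth functions, in all dimensions, if and only if it is valid for one explicit function of one variable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f$ be a differentiable function on $\R^d$ that we wish to minimize. Starting from $x_0\in\R^d$, gradient descent with stepsizes $\gamma_k>0$ computes
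\begin{equation}
\tag{\textup{GD}}\label{eq:gd}
x_{k+1}=x_k-\gamma_k\nabla f(x_k)\quad\textup{for }k=0,\ldots,N-1.
\end{equation}
The quality of $x_0$ is usually measured by its distance to a minimizer, by its function gap, or by its gradient norm. The known exact convergence rates use one of these measurements at a time. We ask what can be guaranteed at $x_N$ when they are used together.

\subsection{Assumptions}
\label{sec:assumptions}

Fix $N\geq1$, $L>0$, and $\mu\in(-\infty,L)$. Let $\calF$ be the class of differentiable functions on $\R^d$, with $d$ arbitrary, that have a global minimizer and satisfy
\begin{equation}
\label{eq:class}
\frac{\mu}{2}\|y-x\|^2\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\frac{L}{2}\|y-x\|^2\quad\textup{for all }x,y\in\R^d.
\end{equation}
For $\mu<0$, the class contains nonconvex functions. We write $x_*$ for any global minimizer, and set $f_*=f(x_*)$, $\kappa=\mu/L$, and $h_k=\gamma_kL$. We use the following standard fact; see \cite{taylor2017smooth,rotaru2026exact} and \cite[Prop.~1.1]{kim2024proof}.
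\begin{proposition}
\label{prop:interpolation}
If $f\in\calF$, then for all $x,y\in\R^d$,
\begin{align*}
f(y)&\geq f(x)+\langle\nabla f(x),y-x\rangle+\frac{1}{2L}\|\nabla f(y)-\nabla f(x)\|^2\\
&\quad+\frac{\mu L}{2(L-\mu)}\Big\|y-x-\frac1L\big(\nabla f(y)-\nabla f(x)\big)\Big\|^2.
\end{align*}
\end{proposition}

\subsection{History of the problem and results}
\label{sec:history}

For a constant stepsize $\gamma_k=\gamma$, write $\eta=1-\gamma\mu$ and $\rho=1-\gamma L$. The following rate was conjectured by Drori and Teboulle \cite{drori2014performance} for $\mu=0$ and by Taylor, Hendrickx, and Glineur \cite{taylor2017smooth} for $\mu>0$. These authors showed that it is attained, and Kim proved the upper bound.
\begin{theorem}[{\cite[Thm.~1.3]{kim2024proof}}]
\label{thm:kim}
Let $\mu\geq0$, $f\in\calF$, and $\gamma\in(0,2/L)$. Then
\begin{equation}
\label{eq:kim}
f(x_N)-f_*\leq\tau_0\,\frac{L\|x_0-x_*\|^2}{2},\qquad\tau_0=\max\bigg\{\frac{1}{1+\gamma L\sum_{j=1}^{2N}\eta^{-j}},\ \rho^{2N}\bigg\},
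\end{equation}
where the first entry of the maximum is read as $0$ if $\eta=0$.
\end{theorem}
Two other exact rates start from the function gap. Under the same assumptions, Rotaru, Glineur, and Patrinos \cite{rotaru2026exact} proved $\|\nabla f(x_N)\|^2\leq2L\tau_0(f(x_0)-f_*)$. For $\mu>0$, it is shown in \cite{taylor2018exact} that
\begin{equation}
\label{eq:thg}
f(x_N)-f_*\leq\max\{\eta^{2N},\rho^{2N}\}\,(f(x_0)-f_*).
\end{equation}

The classical analysis of \ref{eq:gd} uses the distance and the function gap at once. Suppose that
\begin{equation}
\label{eq:initial}
\|x_0-x_*\|\leq R\qquad\textup{and}\qquad f(x_0)-f_*\leq\delta\,\frac{LR^2}{2},
\end{equation}
where $R>0$ and $\delta\in(0,1]$. For $\delta=1$, the second condition follows from the first. When $\mu=0$, the bound in \cite[Thm.~2.1.14]{nesterov2018lectures} reads
\begin{equation}
\label{eq:nesterov}
f(x_N)-f_*\leq\frac{4\delta}{4+N\gamma L(2-\gamma L)\delta}\cdot\frac{LR^2}{2}.
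\end{equation}
Our first result is the exact bound of this type, for every $\mu$.
\begin{theorem}
\label{thm:closed}
Let $\mu\in(-\infty,L)$, $f\in\calF$, and $\gamma\in(0,2/L)$. Define
\begin{equation}
\label{eq:omega}
\sigma=\gamma L\sum_{j=0}^{2N-1}\eta^j,\qquad
\omega=\min\bigg\{1-\sqrt{(1-\kappa)(1-\delta)},\ \frac{1}{1+(1-\kappa)\sigma},\ \frac{1-\rho^{2N}}{\sigma}\bigg\}.
\end{equation}
Under \eqref{eq:initial}, we have $f(x_N)-f_*\leq\tau(\delta)LR^2/2$, where
\[
\tau(\delta)=\begin{cases}
1-\sigma\omega-(1-\delta)\Big(1-\dfrac{(1-\kappa)\sigma\omega}{1-\omega}\Big)&\textup{if }\omega>\max\{\kappa,0\},\\[8pt]
\delta\min\big\{1,\max\{\eta^{2N},\rho^{2N}\}\big\}&\textup{otherwise}.
\end{cases}
\]
\end{theorem}
\begin{proposition}
\label{prop:lower}
For all values of the parameters, the bound in Theorem~\ref{thm:closed} is attained by a pair $(f,x_0)$ that satisfies \eqref{eq:initial} and has $d\leq2$.
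\end{proposition}
The identity $\kappa\sigma=1-\eta^{2N}$ gives $\tau(1)=\tau_0$. Thus, Theorem~\ref{thm:closed} contains Theorem~\ref{thm:kim} and removes its assumption $\mu\geq0$. When $\rho^{2N}$ is the strictly larger entry in \eqref{eq:kim}, we have $\tau(\delta)<\tau_0$ for every $\delta<1$. For example, let $\mu=0$, $N=10$, $\gamma=1.95/L$, and $\delta=0.1$. The coefficient of $LR^2/2$ is about $0.3585$ in \eqref{eq:kim} and $0.0976$ in \eqref{eq:nesterov}, while $\tau(\delta)\approx0.0455$.

Theorem~\ref{thm:closed} follows from a description of all valid inequalities of the form
\begin{equation}
\label{eq:general}
B'\,\frac{2(f(x_N)-f_*)}{L}+C'\,\frac{\|\nabla f(x_N)\|^2}{L^2}
\leq A\|x_0-x_*\|^2+B\,\frac{2(f(x_0)-f_*)}{L}+C\,\frac{\|\nabla f(x_0)\|^2}{L^2}.
\end{equation}
Let $\fH$ be the even function on $\R$ with $\fH(0)=0$ and
\[
\fH'(x)=\begin{cases}Lx&\textup{if }0\leq x\leq1,\\ \max\{L+\mu(x-1),0\}&\textup{if }x\geq1.\end{cases}
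\]
It belongs to $\calF$ and is minimized at $0$. For $\mu\geq0$, it is a rescaling of the Huber-type function in \cite{drori2014performance,taylor2017smooth}. Let $Z=\{z\geq0:1+\kappa z>0\}$ and $v(z)=1+2z+\kappa z^2$, and define
\[
I(z)=A(1+z)^2+Bv(z)+C(1+\kappa z)^2,\qquad F(z)=B'v(z)+C'(1+\kappa z)^2.
\]
For $f=\fH$ and $z\in Z$, the right-hand side of \eqref{eq:general} is $I(z)$ when $x_0=1+z$, and the left-hand side is $F(z)$ when $x_N=1+z$. Given nondecreasing stepsizes, let $n$ be the number of indices $k$ with $\kappa h_k<1$. For $0\leq k\leq n$, put
\[
\xi_k=\prod_{i=0}^{k-1}(1-\kappa h_i),\qquad S_k=\sum_{i=0}^{k-1}\frac{h_i}{\xi_{i+1}}.
\]
The following is our main theorem.
\begin{theorem}
\label{thm:main}
Let $0<\gamma_0\leq\cdots\leq\gamma_{N-1}\leq2/L$ and $A,B,C,B',C'\geq0$. If $\mu<0$, assume $C=0$. The following statements are equivalent:
\begin{enumerate}[label=\textnormal{(\roman*)}]
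\item The inequality \eqref{eq:general} holds for all $d$, all $f\in\calF$, and all $x_0\in\R^d$.
\item The inequality \eqref{eq:general} holds for $f=\fH$ and all $x_0\in\R$.
\item Both of the following conditions hold:
\begin{enumerate}[label=\textnormal{(C\arabic*)},ref=C\arabic*]
\item[\textnormal{(C1)}] If $n=N$, then $F(z)\leq I(S_N+z/\xi_N)$ for all $z\in Z$.
\item[\textnormal{(C2)}] $(B'+C')\prod_{i=k}^{N-1}(h_i-1)^2\leq I(S_k)$ for every $k\leq\min\{n,N-1\}$ with $h_k>1$.
\end{enumerate}
\end{enumerate}
\end{theorem}
Thus, \eqref{eq:general} is decided by the sign of one quadratic polynomial on an interval and by at most $N$ linear inequalities. This also gives the exact worst case under three initial conditions.
\begin{corollary}
\label{cor:three}
Let $\mu\geq0$ and $R,\Delta,G>0$, and let the stepsizes and $B',C'$ be as in Theorem~\ref{thm:main}. Consider the supremum of the left-hand side of \eqref{eq:general} over all $d$, $f\in\calF$, and $x_0$ with
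\[
\|x_0-x_*\|\leq R,\qquad f(x_0)-f_*\leq\Delta,\qquad\|\nabla f(x_0)\|\leq G.
\]
It equals the minimum of $AR^2+2B\Delta/L+CG^2/L^2$ over all $A,B,C\geq0$ satisfying \textup{(C1)} and \textup{(C2)}.
\end{corollary}

\subsection{Previously known partial results}
\label{sec:previous}

Each of the three exact rates quoted above is a case of \eqref{eq:general} with one term on each side. For nonconvex functions, exact gradient-norm bounds are given in \cite{rotaru2026exact}, and Kim observes that his proof of the gradient-norm rate remains valid for $\mu<0$. His function-value theorem assumes $\mu\geq0$.

For variable stepsizes, Daccache \cite{daccache2019performance} conjectured exact function-value rates for two steps and, in part, for three steps. Eloi \cite{eloi2022worst} identified functions that attain them. Grimmer and Shen \cite{grimmer2026exact} proved the exact rate for $\mu=0$ and stepsizes in $[0,3/(2L)]$ taken in any order. Exact rates are also known for recursively composed schedules \cite{grimmer2025composing,zhang2026accelerated}, including the strongly convex case \cite{zhang2026strongly}. For $\mu=0$ and one balanced constant stepsize per horizon, Zhao \cite{zhao2026constant} proved a sharp inequality that bounds a combination of three final quantities by $\|x_0-x_*\|^2$.

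Our theorem does not cover nonmonotone schedules or the final distance $\|x_N-x_*\|$, so it does not contain all of these results. To our knowledge, however, the exact rate under \eqref{eq:initial}, the nonconvex case of \eqref{eq:kim}, and the characterization in Theorem~\ref{thm:main} have not appeared before.

\subsection{Our strategy}
\label{sec:strategy}

The proof in \cite{kim2024proof} constructs explicit multipliers for the interpolation inequalities and checks that a matrix is positive semidefinite. Since we need a family of inequalities with five parameters, we avoid explicit multipliers. We attach to each iterate a linear functional $\Pi_k$ on quadratic polynomials in one variable, so that \eqref{eq:general} takes the form $\Pi_N(q)\leq\Pi_0(Q)$. Conditions (C1) and (C2) say that the graph of $Q$ lies above the graph of $q$ and above finitely many points. We deform $Q$ until it touches one of finitely many marked points, split the trajectory there, and use induction.

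Several ingredients have precedents. We work with the points $x_k-\nabla f(x_k)/L$, as in \cite{kim2024proof}. This amounts to viewing \ref{eq:gd} as a relaxed proximal point method; see \cite{wang2026relaxed,zhao2026constant}. Moreau envelopes whose parameter shrinks along the trajectory appear in \cite{grimmer2026exact}. For $\mu=0$ and a constant stepsize, the interval certificates in \cite{zhao2026constant} are sums of instances of our identity \eqref{eq:interval}. Joining certificates for two parts of a trajectory is the idea behind \cite{altschuler2025silver,grimmer2025composing,zhang2026accelerated}.

Section~\ref{sec:potential} defines the functionals, and Section~\ref{sec:comparison} carries out the deformation. We prove Theorem~\ref{thm:main} and Corollary~\ref{cor:three} in Section~\ref{sec:main}, and Theorem~\ref{thm:closed} and Proposition~\ref{prop:lower} in Section~\ref{sec:closed}. Two elementary lemmas are proved in the appendices.

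\section{Preliminaries and notation}
\label{sec:notation}

By scaling and translation, we assume from now on that $L=1$, $x_*=0$, and $f_*=0$. We write $r_k=h_k-1$ and $\eps=\kappa/(1-\kappa)$, so that $1+\eps=1/(1-\kappa)>0$.

\subsection{Trajectories on the Huber function}

For $0\leq k\leq n$, define
\[
t_k=1+S_k,\qquad\theta_k=(1-\kappa)S_k,\qquad X_k(t)=\xi_k(t-\theta_k),\qquad s(t)=1+\eps t,\qquad s_k=s(t_k).
\]
The sequences $t_k$ and $\theta_k$ are increasing. A telescoping sum gives $1+\kappa S_k=1/\xi_k$. Consequently,
\begin{equation}
\label{eq:X-basic}
X_k(t_k)=1,\qquad X_{k+1}(t_k)=-r_k,\qquad\xi_ks(t)=1+\eps X_k(t),
\end{equation}
and in particular
\begin{equation}
\label{eq:s-values}
s(\theta_k)=\frac{1}{\xi_k},\qquad s_k=\frac{1+\eps}{\xi_k}=\frac{1-\eps r_k}{\xi_{k+1}}.
\end{equation}
Here and below, formulas involving the index $k+1$ are for $k<n$. We have $\theta_k<t_k$, and $t_k<\theta_{k+1}$ when $h_k>1$. Define the intervals
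\[
T=\{t\geq0:s(t)>0\},\qquad T_k=T\cap[t_k,\infty).
\]
All $t_k$ and $\theta_k$ lie in $T$. By \eqref{eq:X-basic}, we have $t\in T_k$ if and only if $z=X_k(t)-1$ lies in $Z$, and then $t-1=S_k+z/\xi_k$. Finally, put
\[
Q(t)=I(t-1),\qquad q(t)=F(X_N(t)-1),\qquad\pi_k=(B'+C')\prod_{i=k}^{N-1}r_i^2,
\]
where $q$ is defined only if $n=N$. In this notation, (C1) says that $q\leq Q$ on $T_N$, and the inequality in (C2) is $\pi_k\leq Q(t_k)$.
\begin{lemma}
\label{lem:huber}
Let $l\leq n$ and $t\in T_l$, and put $z=X_l(t)-1$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The iterates of \ref{eq:gd} on $\fH$ from $x_0=t$ are $x_k=X_k(t)$ for $k\leq l$, and $X_0(t)>\cdots>X_l(t)\geq1$.
\item $Q(t_l)(1+\kappa z)^2\leq Q(t)\leq Q(t_l)X_l(t)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have
\begin{equation}
\label{eq:X-recursion}
X_{k+1}=X_k-h_k\big(1+\kappa(X_k-1)\big),
\end{equation}
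because both sides are affine with the same slope and the same value at $t_k$. For $k\leq l$, we have $t\in T_k$. Hence $X_k(t)\geq1$ and $\fH'(X_k(t))=1+\kappa(X_k(t)-1)>0$, which proves the claim.

(ii) Write $S=S_l$ and $y=t-1=S+z+\kappa Sz$. Expanding gives
\begin{equation}
\label{eq:composition}
\begin{gathered}
1+y=(1+z)+S(1+\kappa z),\qquad1+\kappa y=(1+\kappa S)(1+\kappa z),\\
v(y)=v(z)+(v(S)-1)(1+\kappa z)^2.
\end{gathered}
\end{equation}
Since $S,z\in Z$, we have $v(S)\geq1$, $0<1+\kappa z\leq1+z$, and $(1+\kappa z)^2\leq v(z)\leq(1+z)^2$. The two inequalities therefore hold for each of the three terms of $I$.
\end{proof}

\subsection{Consequences of the interpolation inequality}

Fix $f\in\calF$ and a trajectory of \ref{eq:gd}. For $j\in\{0,\ldots,N,*\}$, write
\[
g_j=\nabla f(x_j),\qquad u_j=\|g_j\|^2,\qquad x_j^+=x_j-g_j,\qquad f_j^+=f(x_j)-\tfrac12u_j.
\]
The upper bound in \eqref{eq:class} gives $f_j^+\geq f(x_j^+)\geq0$ and $f(x_j)\leq\frac12\|x_j\|^2$. Thus,
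\begin{equation}
\label{eq:order}
u_j\leq2f(x_j)\leq\|x_j\|^2.
\end{equation}
Define functions on $\R^d$ by
\[
\ell_j(y)=f_j^++\langle g_j,y-x_j^+\rangle+\frac{\eps}{2}\|y-x_j^+\|^2,\qquad\phi=\max_{j\in\{0,\ldots,N,*\}}\ell_j,\qquad D_j=\phi-\ell_j.
\]
Proposition~\ref{prop:interpolation} with $x=x_j$ and $y=x_i$ is the inequality $f_i^+\geq\ell_j(x_i^+)$. Hence $\phi(x_i^+)=f_i^+$ for all $i$, and in particular $\phi(0)=0$. Each $D_j$ is a maximum of affine functions, so it is convex. It is nonnegative and vanishes at $x_j^+$. Expanding a square gives, for all $c\in\R$ and $y\in\R^d$,
\begin{equation}
\label{eq:square}
\|x_j^++cg_j-y\|^2=(1+\eps c)\|x_j^+-y\|^2+c^2u_j+2c\big(f_j^+-\phi(y)+D_j(y)\big).
\end{equation}

\section{Potentials indexed by quadratic polynomials}
\label{sec:potential}

In this section and the next, we assume $n=N$.

\subsection{Definition and basic properties}

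Define numbers $E_0,\ldots,E_N$ by
\begin{equation}
\label{eq:E}
E_0=\|x_0\|^2-u_0-2f_0^+,\qquad\xi_{k+1}(E_k-E_{k+1})=u_{k+1}+2f_{k+1}^+-r_k^2u_k+2r_kf_k^+.
\end{equation}
Let $\calP$ be the space of real polynomials in $t$ of degree at most two. For $P\in\calP$, the polynomial $\widehat P=\frac12sP'-\eps P$ is affine. We define
\begin{equation}
\label{eq:Pi}
\Pi_k(P)=P(t_k)\,u_k+2\widehat P(t_k)\,f_k^++\widehat P'\,E_k.
\end{equation}
For $P=(t-\beta)^2$, we have $\widehat P=s(\beta)(t-\beta)$, so
\begin{equation}
\label{eq:Pi-square}
\Pi_k\big((t-\beta)^2\big)=(t_k-\beta)^2u_k+s(\beta)\big(2(t_k-\beta)f_k^++E_k\big).
\end{equation}
Taking $\beta=\theta_{k+1}$ shows that the recursion in \eqref{eq:E} is equivalent to
\begin{equation}
\label{eq:conserved}
\Pi_{k+1}(X_{k+1}^2)=\Pi_k(X_{k+1}^2).
\end{equation}
Direct differentiation gives $\widehat Q=At+B$ and $\widehat q=B'$. Therefore,
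\begin{equation}
\label{eq:Pi-Qq}
\Pi_k(Q)=Q(t_k)u_k+2(At_k+B)f_k^++AE_k,\qquad\Pi_N(q)=(B'+C')u_N+2B'f_N^+.
\end{equation}
In particular, \eqref{eq:general} is the inequality $\Pi_N(q)\leq\Pi_0(Q)$.

To compare the functionals at different indices, define for $y\in\R^d$ and $\beta\in T_k$
\[
\Psi_k(y)=s_k\|x_k^+-y\|^2-2t_k\phi(y)-E_k,\qquad M_k(\beta)=\inf_{y\in\R^d}\big\{\Psi_k(y)+2\beta\phi(y)\big\}.
\]
\begin{lemma}
\label{lem:basic}
The following statements hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $h_k\geq1$, then $\Psi_{k+1}\leq\Psi_k$ on $\R^d$, and hence $M_{k+1}\leq M_k$ on $T_{k+1}$.
\item For every $k$, we have $E_k\geq0$ and $M_k\leq0$ on $T_k$.
\item For every $k$, there is a nondecreasing function $U_k:T_k\to[0,u_k]$ such that
\begin{equation}
\label{eq:U}
\Pi_k\big((t-\beta)^2\big)+s(\beta)M_k(\beta)=(t_k-\beta)^2U_k(\beta)\quad\textup{for all }\beta\in T_k.
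\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $x_{k+1}=x_k^+-r_kg_k=x_{k+1}^++g_{k+1}$, so \eqref{eq:square} gives two expressions for $\|x_{k+1}-y\|^2$. Equate them and divide by $\xi_{k+1}$. By \eqref{eq:s-values}, \eqref{eq:E}, and $t_{k+1}-t_k=h_k/\xi_{k+1}$, the result is
\begin{equation}
\label{eq:Psi-step}
\Psi_k-\Psi_{k+1}=\frac{2}{\xi_{k+1}}\big(r_kD_k+D_{k+1}\big).
\end{equation}
This identity holds for every $k$, and its right-hand side is nonnegative when $r_k\geq0$.

(ii) By \eqref{eq:square} with $c=1$, we have $\Psi_0(0)=-2D_0(0)$. Since $1/\xi_k+r_k/\xi_{k+1}=(1-\kappa)h_k/\xi_{k+1}>0$, induction with \eqref{eq:Psi-step} gives $\Psi_k(0)\leq-2D_k(0)/\xi_k\leq0$. As $\phi(0)=0$, it follows that $E_k\geq s_k\|x_k^+\|^2$ and $M_k(\beta)\leq\Psi_k(0)\leq0$.

(iii) We have $M_k(t_k)=-E_k$, so both sides of \eqref{eq:U} vanish at $\beta=t_k$. Set $U_k(t_k)=0$. For $\beta>t_k$, let $\lambda=(\beta-t_k)/s(\beta)$ and substitute $y=x_k^++\lambda w$ in the definition of $M_k$. Using $\phi=\ell_k+D_k$, $s_k+\eps(\beta-t_k)=s(\beta)$, and \eqref{eq:Pi-square}, we obtain \eqref{eq:U} with
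\[
U_k(\beta)=\inf_{w\in\R^d}\Big\{\|g_k+w\|^2+\frac{2}{\lambda}D_k(x_k^++\lambda w)\Big\}.
\]
This is nonnegative, and the choice $w=0$ shows that it is at most $u_k$. Because $D_k$ is convex and vanishes at $x_k^+$, the expression in braces is nondecreasing in $\lambda$. Finally, $d\lambda/d\beta=s_k/s(\beta)^2>0$.
\end{proof}

\subsection{Short steps}

Across a step with $h_k\leq1$, the polynomial can be kept fixed.
\begin{lemma}
\label{lem:short}
Let $h_k\leq1$. If $P\in\calP$ satisfies $P'(\theta_{k+1})\geq0$ and $(t_k-\theta_{k+1})P'(t_k)\leq2P(t_k)$, then $\Pi_{k+1}(P)\leq\Pi_k(P)$.
\end{lemma}
The proof is a direct calculation, given in Appendix~\ref{app:short}.

\subsection{Long steps}

Let $k_0$ be the number of indices $k$ with $h_k\leq1$. Then $h_k>1$ for $k_0\leq k<N$. For $k_0\leq a<b\leq N$, define a linear functional on $\calP$ by
\[
\Gamma_{a,b}(P)=\Pi_b(P)-\Pi_a(P)+P(t_a)U_a(t_b).
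\]
\begin{lemma}
\label{lem:long}
If $K\in\calP$ satisfies $K(t_b)=0$ and $K'(t_a)\leq0\leq K'(t_b)$, then $\Gamma_{a,b}(K)\geq0$.
\end{lemma}
\begin{proof}
Such a polynomial is a nonnegative combination of
\[
K_1=(t-t_b)^2\qquad\textup{and}\qquad K_2=(t-t_a)^2-(t_b-t_a)^2.
\]
Let $\Psi=\Psi_a-\Psi_b$, which is nonnegative by Lemma~\ref{lem:basic}(i). Applying \eqref{eq:U} at $a$ and at $b$ gives $\Gamma_{a,b}(K_1)=s_b(M_a(t_b)-M_b(t_b))$. The infimum defining $M_b(t_b)$ is attained at $x_b^+$, so
\begin{equation}
\label{eq:K1}
0\leq\Gamma_{a,b}(K_1)\leq s_b\Psi(x_b^+).
\end{equation}
Next, $K_1+K_2=2(t-t_a)(t-t_b)$. By \eqref{eq:Pi} and the definition of $\Psi$,
\begin{equation}
\label{eq:interval}
\begin{aligned}
\Gamma_{a,b}(K_1+K_2)&=2(t_b-t_a)\big(s_af_a^++s_bf_b^+\big)+(s_a+s_b)(E_b-E_a)\\
&=s_a\Psi(x_a^+)+s_b\Psi(x_b^+),
\end{aligned}
\end{equation}
where the terms in $\|x_a^+-x_b^+\|^2$ cancel in the second line. Combining \eqref{eq:K1} and \eqref{eq:interval} gives $\Gamma_{a,b}(K_2)\geq s_a\Psi(x_a^+)\geq0$.
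\end{proof}

\section{Comparison of potentials across many long steps}
\label{sec:comparison}

For $\theta\in T$, let $\calC(\theta)$ be the set of nonzero $P\in\calP$ that are nonnegative and nondecreasing on $T\cap[\theta,\infty)$. These sets are convex, invariant under positive scaling, and increasing in $\theta$. Each $P\in\calC(\theta)$ is positive on $T\cap(\theta,\infty)$ and has the form
\begin{equation}
\label{eq:cone}
P=c_0+c_1(t-\theta)+c_2(t-\theta)^2\quad\textup{with }c_0,c_1\geq0.
\end{equation}
In particular, $P/(t-\theta)^2$ is nonincreasing on $(\theta,\infty)$.

For $k_0\leq k<N$, let $p_k=X_{k+1}^2/r_k^2$. This is a positive multiple of $(t-\theta_{k+1})^2$, and $p_k(t_k)=1$.
\begin{definition}
Let $k_0\leq a\leq b\leq N$. A sequence $(m_j)_{j=a}^b$ of positive numbers is \emph{admissible} if $m_j\leq m_ip_i(t_j)$ whenever $a\leq i<j\leq b$. An admissible sequence $(m_j)_{j=a}^N$ \emph{dominates} $q$ if $m_N\geq q(t_N)$ and $m_jp_j\geq q$ on $T_N$ for $a\leq j<N$.
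\end{definition}
Both properties are preserved when the first entry is deleted or increased.

\subsection{Contact at an iterate}

\begin{lemma}
\label{lem:chord}
Let $k_0\leq a<b\leq N$, and let $(m_j)_{j=a}^b$ be admissible. Suppose that $P\in\calC(\theta_{a+1})$ satisfies
\[
P(t_a)\leq m_a,\qquad P(t_j)\geq m_j\quad\textup{for }a<j<b,\qquad P(t_b)=m_b.
\]
Then
\begin{equation}
\label{eq:chord}
\Pi_b(P)-\Pi_a(P)\leq\big(m_a-P(t_a)\big)U_a(t_b).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $b-a$. Note that \eqref{eq:chord} is the inequality $\Gamma_{a,b}(P)\leq m_aU_a(t_b)$.

Let $W=m_bp_a/p_a(t_b)$ and $K=W-P$. Admissibility gives $W(t_a)\leq m_a$. Write $P$ as in \eqref{eq:cone} with $\theta=\theta_{a+1}$. Since $W(t_b)=P(t_b)$,
\[
K=c_0\bigg(\frac{(t-\theta)^2}{(t_b-\theta)^2}-1\bigg)+c_1\bigg(\frac{(t-\theta)^2}{t_b-\theta}-(t-\theta)\bigg).
\]
As $t_a<\theta<t_b$, this polynomial satisfies the assumptions of Lemma~\ref{lem:long}.

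Let $\lambda$ be the largest number in $[0,1]$ such that $(P+\lambda K)(t_j)\geq m_j$ for all $a<j<b$, and put $\bar P=P+\lambda K$. As a convex combination of $P$ and $W$, the polynomial $\bar P$ satisfies all the assumptions made on $P$. Lemma~\ref{lem:long} gives $\Gamma_{a,b}(P)\leq\Gamma_{a,b}(\bar P)$, so it suffices to prove \eqref{eq:chord} for $\bar P$.

{\it Case} 1. $\lambda<1$. Then $\bar P(t_c)=m_c$ for some $c$ with $a<c<b$. The induction hypothesis, applied to $(c,b)$ and to $(a,c)$, gives
\[
\Pi_b(\bar P)-\Pi_c(\bar P)\leq0,\qquad\Pi_c(\bar P)-\Pi_a(\bar P)\leq\big(m_a-\bar P(t_a)\big)U_a(t_c).
\]
Add these inequalities and use $U_a(t_c)\leq U_a(t_b)$.

{\it Case} 2. $\lambda=1$. This includes the base case $b=a+1$. Here $\bar P=W$, so $\Pi_{a+1}(\bar P)=\Pi_a(\bar P)$ by \eqref{eq:conserved}. If $b>a+1$, delete $m_a$ and increase $m_{a+1}$ to $\bar P(t_{a+1})$. The induction hypothesis for $(a+1,b)$ then gives $\Pi_b(\bar P)\leq\Pi_{a+1}(\bar P)$. In either situation, the left-hand side of \eqref{eq:chord} for $\bar P$ is nonpositive, while its right-hand side is nonnegative.
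\end{proof}

\subsection{Contact beyond the last iterate}

\begin{lemma}
\label{lem:tangent}
Assume $q(t_N)>0$. Let $k_0\leq a\leq N$, and let $(m_j)_{j=a}^N$ be an admissible sequence that dominates $q$. Suppose that $P\in\calC(t_a)$ satisfies
\[
P(t_a)\leq m_a,\qquad P(t_j)\geq m_j\quad\textup{for }a<j\leq N,\qquad P-q=\nu(t-\beta)^2
\]
for some $\nu\geq0$ and $\beta\in T_N$. Then
\begin{equation}
\label{eq:tangent}
\Pi_N(q)-\Pi_a(q)\leq\big(m_a-q(t_a)\big)U_a(\beta).
\end{equation}
\end{lemma}
\begin{proof}
We use downward induction on $a$. The case $a=N$ follows from $m_N\geq q(t_N)$. Let $a<N$.

{\it Step} 1. We deform $P$ while keeping it tangent to $q$. For $\lambda\in[0,1]$, define
\[
W_\lambda=(1-\lambda)P+\lambda m_ap_a,\qquad\chi_\lambda=\max_{t\in[t_N,\beta]}\frac{q(t)}{W_\lambda(t)},\qquad P_\lambda=\chi_\lambda W_\lambda.
\]
Both $P$ and $m_ap_a$ are positive and at least $q$ on $T_N$. Hence $\chi_\lambda\in(0,1]$, and $\chi_\lambda$ is continuous in $\lambda$. Moreover, $P_0=P$, $P_\lambda\in\calC(\theta_{a+1})$, and $P_\lambda(t_a)\leq m_a$.

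Let $\bar\lambda$ be the smallest $\lambda\in[0,1]$ for which $P_\lambda(t_j)=m_j$ for some $j>a$. If there is no such $\lambda$, let $\bar\lambda=1$. Put $\bar P=P_{\bar\lambda}$. By continuity, $\bar P(t_j)\geq m_j$ for all $j>a$. We claim that
\begin{equation}
\label{eq:still-tangent}
\bar P-q=\bar\nu(t-\bar\beta)^2\quad\textup{for some }\bar\nu\geq0\textup{ and }\bar\beta\in[t_N,\beta].
\end{equation}
For $\bar\lambda=0$, this is an assumption. Otherwise, let $\lambda<\bar\lambda$. Then $P_\lambda(t_N)>m_N\geq q(t_N)$, so the maximum defining $\chi_\lambda$ is attained at some $\beta_\lambda\in(t_N,\beta]$. Write
\[
\frac{q}{W_\lambda}=\frac{q}{P}\cdot\frac{P}{W_\lambda}.
\]
The first factor has value $1$ and derivative $0$ at $\beta$. The second factor is nonincreasing on $T_N$, because $P/p_a$ is. Thus $(q/W_\lambda)'(\beta)\leq0$, and $\beta_\lambda$ is a critical point of $q/W_\lambda$ even if $\beta_\lambda=\beta$. It follows that $P_\lambda-q$ is a multiple of $(t-\beta_\lambda)^2$. The multiple is positive because $P_\lambda(t_N)>q(t_N)$. Letting $\lambda\uparrow\bar\lambda$ along a sequence for which $\beta_\lambda$ converges proves \eqref{eq:still-tangent}.

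{\it Step} 2. We choose an index $c>a$ such that $\bar P(t_c)=m_c$ and
\begin{equation}
\label{eq:first-part}
\Pi_c(\bar P)-\Pi_a(\bar P)\leq\big(m_a-\bar P(t_a)\big)U_a(\beta).
\end{equation}
If $\bar P(t_c)=m_c$ for some $c>a$, then \eqref{eq:first-part} follows from Lemma~\ref{lem:chord} and $U_a(t_c)\leq U_a(\beta)$. Otherwise $\bar\lambda=1$, so $\bar P$ is a multiple of $p_a$. We then take $c=a+1$ and increase the first entry of $(m_j)_{j=c}^N$ to $\bar P(t_c)$. In this case, the left-hand side of \eqref{eq:first-part} is zero by \eqref{eq:conserved}.

{\it Step} 3. Since $\bar P\in\calC(\theta_{a+1})\subset\calC(t_c)$, the induction hypothesis applies to $\bar P$ at the index $c$. We use it, then \eqref{eq:U} at $c$, Lemma~\ref{lem:basic}(i), and \eqref{eq:U} at $a$:
\begin{align*}
\Pi_N(q)&\leq\Pi_c(q)+\bar\nu(t_c-\bar\beta)^2U_c(\bar\beta)\\
&=\Pi_c(\bar P)+\bar\nu s(\bar\beta)M_c(\bar\beta)\\
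&\leq\Pi_c(\bar P)+\bar\nu s(\bar\beta)M_a(\bar\beta)\\
&=\Pi_c(\bar P)-\Pi_a(\bar P)+\Pi_a(q)+\big(\bar P(t_a)-q(t_a)\big)U_a(\bar\beta).
\end{align*}
Now \eqref{eq:tangent} follows from \eqref{eq:first-part}, $\bar P(t_a)\geq q(t_a)$, and $U_a(\bar\beta)\leq U_a(\beta)$.
\end{proof}

\section{Proof of the main theorem}
\label{sec:main}

The next lemma supplies the sequence needed in Section~\ref{sec:comparison}. Its proof, in Appendix~\ref{app:marks}, uses the monotonicity of the long stepsizes.
\begin{lemma}
\label{lem:marks}
Assume $n=N$, $B'+C'>0$, \textup{(C1)}, and \textup{(C2)}. Then there is an admissible sequence $(m_j)_{j=k_0}^N$ that dominates $q$ and satisfies $m_j\leq Q(t_j)$ for all $j$, with equality for $j=k_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) $\Rightarrow$ (ii) holds because $\fH\in\calF$.

(ii) $\Rightarrow$ (iii). By Lemma~\ref{lem:huber}(i), the inequality \eqref{eq:general} for $\fH$ and $x_0=t\in T_N$ is $q(t)\leq Q(t)$. This gives (C1). Starting from $x_0=t_k$ gives $x_k=1$. Since $h_i\leq2$, the later iterates stay in $[-1,1]$ and satisfy $x_{i+1}=-r_ix_i$. The inequality \eqref{eq:general} then reads $\pi_k\leq Q(t_k)$, which gives (C2).

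(iii) $\Rightarrow$ (i). We may assume $B'+C'>0$. We may also assume $A>0$, since (C1) and (C2) are preserved when $A$ increases, and we can pass to the limit in \eqref{eq:general}. Steps 1--3 treat the case $n=N$. There we use
\[
Q'(t)=2At+2(B+\kappa C)(1-\kappa)s(t)\geq0\quad\textup{for }t\in T,
\]
which holds because $\kappa C\geq0$. As $Q(1)>0$, this also shows $Q\in\calC(1)$.

{\it Step} 1. The short steps. Let $k<k_0$. The upper bound in Lemma~\ref{lem:huber}(ii), with $l=k$, is an equality at $t_k$. Comparing derivatives there gives $(t_k-\theta_k)Q'(t_k)\leq2Q(t_k)$. Since $\theta_{k+1}>\theta_k$, Lemma~\ref{lem:short} applies to $Q$. Hence $\Pi_{k_0}(Q)\leq\Pi_0(Q)$.

{\it Step} 2. The long steps. Take $(m_j)$ from Lemma~\ref{lem:marks} and let $\alpha_j=m_j/Q(t_j)\in(0,1]$, so that $\alpha_{k_0}=1$. By \eqref{eq:Pi-Qq} and Lemma~\ref{lem:basic},
\begin{equation}
\label{eq:budget}
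0\leq Q(t_a)U_a(\beta)\leq Q(t_a)u_a\leq\Pi_a(Q)\quad\textup{for all }a\textup{ and all }\beta\in T_a.
\end{equation}
We prove by induction that
\begin{equation}
\label{eq:records}
\alpha_b\Pi_b(Q)\leq\Pi_0(Q)\quad\textup{for }k_0\leq b\leq N.
\end{equation}
Step 1 covers $b=k_0$. For $b>k_0$, let $a$ be the largest index with $k_0\leq a<b$ and $\alpha_a\geq\alpha_b$. Since $\theta_{a+1}>t_a\geq1$, Lemma~\ref{lem:chord} applies to $P=\alpha_bQ$. With \eqref{eq:budget}, it gives
\[
\alpha_b\Pi_b(Q)\leq\alpha_b\Pi_a(Q)+(\alpha_a-\alpha_b)Q(t_a)U_a(t_b)\leq\alpha_a\Pi_a(Q)\leq\Pi_0(Q).
\]

{\it Step} 3. The final iterate. We first check that $q/Q$ attains its maximum on $T_N$. We have
\[
\tfrac12s\,(q'Q-qQ')=\widehat q\,Q-q\,\widehat Q=B'Q-(At+B)q.
\]
If $B'=0$, this is negative on $T_N$. If $B'>0$ and $\kappa\geq0$, its leading coefficient is negative. If $B'>0$ and $\kappa<0$, then at the endpoint $-1/\eps$ of $T$ we have $q'=0$, $q>0$, and $Q'>0$. In every case, $q/Q$ is decreasing near the right end of $T_N$. It therefore has a maximum $\alpha$ at some $\beta\in T_N$, and $\alpha\in(0,1]$ by (C1). Put $K=\alpha Q-q$.

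{\it Case} 1. $\beta=t_N$. Then $K(t_N)=0$, $K'(t_N)\geq0$, and $\widehat K'=\alpha A$. Thus,
\[
\Pi_N(K)=s_NK'(t_N)f_N^++\alpha AE_N\geq0.
\]
Also $\alpha\leq\alpha_N$, because $m_N\geq q(t_N)$. By \eqref{eq:budget} and \eqref{eq:records}, we get $\Pi_N(q)\leq\alpha\Pi_N(Q)\leq\Pi_0(Q)$.

{\it Case} 2. $\beta>t_N$. Then $K=\nu(t-\beta)^2$ for some $\nu\geq0$. Let $a$ be the largest index with $\alpha_a\geq\alpha$. Lemma~\ref{lem:tangent} applies to $P=\alpha Q$. With \eqref{eq:U}, it gives
\begin{align*}
\Pi_N(q)&\leq\Pi_a(q)+\big(m_a-q(t_a)\big)U_a(\beta)\\
&=\alpha\Pi_a(Q)+\nu s(\beta)M_a(\beta)+(\alpha_a-\alpha)Q(t_a)U_a(\beta).
\end{align*}
By Lemma~\ref{lem:basic}(ii), \eqref{eq:budget}, and \eqref{eq:records}, this is at most $\alpha_a\Pi_a(Q)\leq\Pi_0(Q)$.

In both cases $\Pi_N(q)\leq\Pi_0(Q)$, which is \eqref{eq:general}.

{\it Step} 4. The case $n<N$. For $k\geq n$, we have $r_k>0$ and $1-\eps r_k=(1+\eps)(1-\kappa h_k)\leq0$. Thus \eqref{eq:square}, with $c=-r_k$ and $y=0$, gives $\|x_{k+1}\|^2\leq r_k^2u_k$. By \eqref{eq:order}, the left-hand side of \eqref{eq:general} is at most $\pi_nu_n$. Condition (C2) for $k=n$ says $\pi_n\leq Q(t_n)$. If $n=0$, then \eqref{eq:general} follows from \eqref{eq:order}.

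If $n\geq1$, consider only the first $n$ steps, with $(B',C')$ replaced by $(0,\pi_n)$. For this problem, (C2) is inherited from the original one, and (C1) follows from $\pi_n\leq Q(t_n)$ and the lower bound in Lemma~\ref{lem:huber}(ii). Steps 1--3 show that $\pi_nu_n$ is at most the right-hand side of \eqref{eq:general}.
\end{proof}

Two operations on instances will be used below. Replacing $(f,x_0)$ by $(p^2f(\cdot/p),px_0)$ with $p>0$ multiplies the five quantities in \eqref{eq:general} by $p^2$. Forming the separable sum of two instances adds these quantities. Both operations preserve $\calF$.

\begin{proof}[Proof of Corollary~\ref{cor:three}]
By Theorem~\ref{thm:main}, every feasible $(A,B,C)$ gives an upper bound on the supremum. For $\mathbf y\in[0,\infty)^3$, let $\Phi(\mathbf y)$ be the supremum of the left-hand side of \eqref{eq:general} over separable sums of rescaled instances on $\fH$ with $(\|x_0\|^2,2f(x_0),u_0)\leq\mathbf y$ componentwise. The function $\Phi$ is nonnegative, positively homogeneous, and superadditive, hence concave. It is finite by \eqref{eq:order}, because \ref{eq:gd} on $\fH$ does not increase $|x_k|$.

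Let $(A,B,C)$ be a supergradient of $\Phi$ at the interior point $\mathbf y_0=(R^2,2\Delta,G^2)$. By homogeneity, $\Phi(\mathbf y)\leq\langle(A,B,C),\mathbf y\rangle$ for all $\mathbf y$, with equality at $\mathbf y_0$. Hence $A,B,C\geq0$, and \eqref{eq:general} holds for $\fH$. By Theorem~\ref{thm:main}, this triple is feasible. Its value is $\Phi(\mathbf y_0)$, which is at most the supremum in the statement.
\end{proof}

\begin{example}
Let $n=N$, $B=C=C'=0$, and $B'=1$. For $y=S_N+z/\xi_N$, we have the identity $(1+y)^2-v(S_N)v(z)=(1-\kappa)(z-S_N)^2$. So (C1) means $A\geq1/v(S_N)$, and the smallest valid constant in \eqref{eq:general} is
\[
A=\max\bigg\{\frac{1}{v(S_N)},\ \max_{k:\,h_k>1}\frac{\prod_{i=k}^{N-1}(h_i-1)^2}{(1+S_k)^2}\bigg\}.
\]
This is the form that \eqref{eq:kim} takes for nondecreasing stepsizes and any $\mu<L$.
\end{example}

\begin{remark}
The monotonicity assumption in Theorem~\ref{thm:main} cannot simply be dropped. Let $\mu=0$ and $(h_0,h_1)=(2,1)$. On $\fH$, every $x_0\geq0$ leads to $x_2=\max\{x_0-3,0\}$, and therefore $2\fH(x_2)\leq x_0^2/7$. However, the function with $f(0)=0$ and $f'(x)=\max\{x,-1/3\}$ has the trajectory $1,-1,-2/3$, for which $2f(x_2)=1/3$.
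\end{remark}

\section{Proof of the closed-form rate}
\label{sec:closed}

In this section, the stepsize is constant and $R=1$.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Suppose first that $\omega\leq\max\{\kappa,0\}$. For $\kappa>0$, the claim is \eqref{eq:thg}. For $\kappa\leq0$, it follows from $f(x_N)\leq f(x_0)$, which holds by \eqref{eq:class} since $\gamma<2$.

Now suppose that $\omega>\max\{\kappa,0\}$. If $\kappa>0$, the third entry in \eqref{eq:omega} gives $1-\rho^{2N}>\kappa\sigma=1-\eta^{2N}$. Together with $\eta>\rho$, this implies $\eta>0$. If $\kappa\leq0$, then $\eta\geq1$. In both cases $n=N$. We apply Theorem~\ref{thm:main} with $B'=1$, $C=C'=0$, and
\begin{equation}
\label{eq:AB}
A=\frac{\sigma\omega(\omega-\kappa)}{1-\omega},\qquad B=1-\frac{(1-\kappa)\sigma\omega}{1-\omega}.
\end{equation}
The second entry in \eqref{eq:omega} gives $\omega<1$ and $B\geq0$, so also $A>0$. The third entry gives $A+B=1-\sigma\omega\geq\rho^{2N}$. Since $\tau(\delta)=A+B\delta$, it remains to verify (C1) and (C2).

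Let $z\in Z$, $y=S_N+z/\xi_N$, and $g=(1+\kappa y)/(1+y)$. We have $v(S_N)-1=S_N(1+1/\xi_N)=\sigma/\xi_N^2$. Hence \eqref{eq:composition} gives $v(z)=v(y)-\sigma(1+\kappa y)^2$. Also,
\begin{equation}
\label{eq:ratio}
\frac{v(y)}{(1+y)^2}=1-\frac{(1-g)^2}{1-\kappa}.
\end{equation}
Substituting these expressions, we obtain
\begin{equation}
\label{eq:C1-square}
\frac{I(y)-F(z)}{(1+y)^2}=-\sigma\omega+\frac{\sigma\omega(1-g)^2}{1-\omega}+\sigma g^2=\frac{\sigma(g-\omega)^2}{1-\omega}\geq0.
\end{equation}
This proves (C1).

For (C2), we may assume $\gamma>1$. The inequality $\rho^{2(N-k)}\leq Q(t_k)$ holds for $k=0$ since $Q(t_0)=A+B$, and for $k=N$ by (C1). As in \cite[App.~B]{kim2024proof}, we treat $k$ as a real variable and use concavity between the two endpoints. Extend $t_k=1+(\eta^{-k}-1)/\kappa$ to $k\in[0,N]$, with $t_k=1+\gamma k$ if $\kappa=0$. Then $dt_k/dk=c\,s(t_k)$ for a constant $c>0$, so
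\[
\frac{d}{dk}\log Q(t_k)=2c\bigg(\eps+\frac{At_k+B}{Q(t_k)}\bigg).
\]
It suffices to show that $(At+B)/Q(t)$ is nonincreasing on $T_0$. Write $w=1+\kappa(t-1)>0$. Then $Q'(t)=2At+2Bw$ and $v(t-1)=t+(t-1)w$, so
\[
AQ(t)\leq A^2t^2+ABt(1+w)\leq(At+B)Q'(t).
\]
Thus $\log Q(t_k)$ is concave in $k$, and (C2) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
{\it Case} 1. $\omega\leq\max\{\kappa,0\}$. Let $\kappa>0$. By \eqref{eq:omega} and $\kappa\sigma=1-\eta^{2N}$, we have $|\rho|\geq|\eta|$ or $\delta\leq\kappa$. If $|\rho|\geq|\eta|$, take $f(x)=x^2/2$ and $x_0=\sqrt\delta$. Otherwise, take $f(x)=\kappa x^2/2$ and $x_0=\sqrt{\delta/\kappa}$.

Let $\kappa\leq0$. Then the first entry in \eqref{eq:omega} is nonpositive, so $\kappa<0$ and $\delta\leq-\kappa/(1-\kappa)$. The point $x_0=1-1/\kappa$ is stationary for $\fH$, and $2\fH(x_0)/x_0^2=-\kappa/(1-\kappa)$. Rescale this instance so that $2f(x_0)=\delta$. Then $|x_0|\leq1$ and $2f(x_N)=\delta=\tau(\delta)$.

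{\it Case} 2. $\omega>\max\{\kappa,0\}$. Let $y=(1-\omega)/(\omega-\kappa)$, so that $(1+\kappa y)/(1+y)=\omega$ and $y\in Z$. The second entry in \eqref{eq:omega} gives $y\geq\sigma/\xi_N^2=v(S_N)-1\geq S_N$. Thus $1+y\in T_N$. Rescale the instance $(\fH,1+y)$ so that $|x_0|=1$. By \eqref{eq:ratio} and \eqref{eq:C1-square}, it satisfies
\[
2f(x_0)=\delta_\omega:=1-\frac{(1-\omega)^2}{1-\kappa},\qquad2f(x_N)=A+B\delta_\omega,
\]
with $A$ and $B$ from \eqref{eq:AB}. The first entry in \eqref{eq:omega} gives $\delta_\omega\leq\delta$.

If $\omega$ equals the first entry, then $\delta_\omega=\delta$. If it equals the second, then $B=0$. In both situations, this instance attains $\tau(\delta)=A+B\delta$.

If $\omega$ equals the third entry, then $A+B=\rho^{2N}$. Choose $\lambda\in[0,1]$ with $\lambda\delta_\omega+1-\lambda=\delta$. Form the separable sum of the above instance, rescaled by $\sqrt\lambda$, and the instance $(x^2/2,\sqrt{1-\lambda})$; omit the first summand if $\lambda=0$. The result has $\|x_0\|=1$, $2f(x_0)=\delta$, and
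\[
2f(x_N)=\lambda(A+B\delta_\omega)+(1-\lambda)(A+B)=\tau(\delta).\qedhere
\]
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:short}}
\label{app:short}

Write $h=h_k$, $r=r_k\leq0$, and $\Lambda=\Pi_k-\Pi_{k+1}$. Define
\[
w=x_k^+-x_{k+1}^+=rg_k+g_{k+1},\qquad e=g_k-g_{k+1}-\eps w.
\]
The numbers $b_0=D_k(x_{k+1}^+)$ and $b_1=D_{k+1}(x_k^+)$ are nonnegative and satisfy
\begin{equation}
\label{eq:b01}
f_k^+-f_{k+1}^+=b_1+\langle g_{k+1},w\rangle+\frac\eps2\|w\|^2,\qquad b_0+b_1=\langle e,w\rangle.
\end{equation}
Since $hg_k=(1+\eps)w+e$, we have $h\langle g_k,e\rangle=(1+\eps)(b_0+b_1)+\|e\|^2$. As $0<h\leq1$, it follows that
\begin{equation}
\label{eq:ge}
\langle g_k,e\rangle\geq(1+\eps)b_1+\|e\|^2.
\end{equation}
We have $\widehat1=-\eps$, and $\widehat{X}_{k+1}=\frac12(1-\eps X_{k+1})$ by \eqref{eq:X-basic}. Using \eqref{eq:E}, \eqref{eq:Pi}, and \eqref{eq:b01}, we compute
\begin{align*}
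\Lambda(1)&=u_k-u_{k+1}-2\eps(f_k^+-f_{k+1}^+)\\
&=u_k-\|g_{k+1}+\eps w\|^2-2\eps b_1=2\langle g_k,e\rangle-\|e\|^2-2\eps b_1,\\
\Lambda(X_{k+1})&=f_k^+-f_{k+1}^+-ru_k-u_{k+1}+\frac\eps2\big(r^2u_k-u_{k+1}\big)\\
&=b_1+r\langle g_k,g_{k+1}-g_k\rangle+\eps r\langle g_k,w\rangle=b_1-r\langle g_k,e\rangle.
\end{align*}
Also, $\Lambda(X_{k+1}^2)=0$ by \eqref{eq:conserved}.

Write $P=c_0+c_1X_{k+1}+c_2X_{k+1}^2$. The first assumption on $P$ says $c_1\geq0$. Since $X_{k+1}(t_k)=-r$, the second says that $\zeta=2c_0-rc_1$ is nonnegative. Substituting $c_0=(\zeta+rc_1)/2$ gives
\[
\Lambda(P)=\zeta\Big(\langle g_k,e\rangle-\frac12\|e\|^2-\eps b_1\Big)+c_1\Big((1-\eps r)b_1-\frac r2\|e\|^2\Big).
\]
The first bracket is nonnegative by \eqref{eq:ge}. The second is nonnegative because $r\leq0$ and $1-\eps r=\xi_{k+1}s_k>0$. Hence $\Lambda(P)\geq0$. \qed

\section{Proof of Lemma~\ref{lem:marks}}
\label{app:marks}

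\subsection{Choosing the sequence}

For $k_0\leq j\leq N$, define
\[
\calO_j=\{(t_l,\pi_l):j\leq l\leq N\}\cup\{(t,q(t)):t\in T_N\},\qquad m_j=\sup_{(t,y)\in\calO_j}\frac{y}{X_j(t)^2}.
\]
Note that $\pi_N=q(t_N)$. By (C1), (C2), and Lemma~\ref{lem:huber}(ii), every $(t,y)\in\calO_j$ satisfies $y\leq Q(t)\leq Q(t_j)X_j(t)^2$. Therefore,
\[
0<\pi_j\leq m_j\leq Q(t_j).
\]
We show below that this sequence is admissible and dominates $q$. Increasing its first entry to $Q(t_{k_0})$ then proves the lemma.

\subsection{Verifying admissibility and domination}

We first prove that
\begin{equation}
\label{eq:m-long}
m_l\leq m_jX_j(t_l)^2\quad\textup{for }k_0\leq j\leq l\leq N.
\end{equation}
Since $\theta_j\leq\theta_l$, the ratio $X_j/X_l$ is nonincreasing on $T_l$, so $X_j(t)\leq X_j(t_l)X_l(t)$ there. For $(t,y)\in\calO_l\subset\calO_j$, we thus have $y\leq m_jX_j(t_l)^2X_l(t)^2$. Taking the supremum gives \eqref{eq:m-long}.

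Next, we prove that
\begin{equation}
\label{eq:m-step}
r_j^2m_{j+1}\leq m_j\quad\textup{for }k_0\leq j<N.
\end{equation}
Let $(t,y)\in\calO_{j+1}$. There is an index $l>j$ with $t\in T_l$ and $y\leq\pi_lX_l(t)^2$. This is clear for a point $(t_l,\pi_l)$. For a point $(t,q(t))$, take $l=N$ and use $F(z)\leq F(0)(1+z)^2$ on $Z$. Abbreviate $X_i=X_i(t)$. By \eqref{eq:X-recursion},
\[
\frac{X_{i+1}}{X_i}=1-h_i\Big(\kappa+\frac{1-\kappa}{X_i}\Big)\quad\textup{for }i<l.
\]
The bracket equals $\fH'(X_i)/X_i>0$, and it increases with $i$ by Lemma~\ref{lem:huber}(i). Since $h_i$ is nondecreasing, the ratio $X_{i+1}/X_i$ is nonincreasing in $i$, while $r_i$ is nondecreasing.

{\it Case} 1. $r_j\leq X_{j+1}/X_j$. Then $r_j^2y/X_{j+1}^2\leq y/X_j^2\leq m_j$.

{\it Case} 2. $r_j>X_{j+1}/X_j$. Then $X_{i+1}/X_i\leq r_i$ for $j<i<l$, and so
\[
\frac{r_j^2y}{X_{j+1}^2}\leq r_j^2\pi_l\frac{X_l^2}{X_{j+1}^2}\leq\pi_l\prod_{i=j}^{l-1}r_i^2=\pi_j\leq m_j.
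\]
Taking the supremum over $\calO_{j+1}$ proves \eqref{eq:m-step}.

By \eqref{eq:m-step}, we have $m_jp_j\geq m_{j+1}X_{j+1}^2$ for $k_0\leq j<N$. The right-hand side is at least $m_l$ at $t_l$ for every $l>j$, by \eqref{eq:m-long}. It is at least $q$ on $T_N$, by the definition of $m_{j+1}$. Finally, $m_N\geq\pi_N=q(t_N)$. Hence the sequence is admissible and dominates $q$. \qed

\end{document}
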